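\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Sharp depth thresholds for finding adversarial examples with one gradient step on smooth random neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bubeck, Cherapanamjeri, Gidel and Tachet des Combes proved that one gradient step finds an adversarial example on a random two-layers network with smooth activation. Montanari and Wu extended this to any fixed depth. We let the depth $L$ grow with the dimension $d$ and the width $k$, and determine where the result stops being true. For $k\ge d$ and an activation satisfying a stability condition (such as $\tanh$), one small step can succeed with probability tending to one exactly when $\chi^{-L}=o(d)$ in the ordered phase, $L=o(\min(d,\sqrt k))$ at the edge of chaos, and $L=o(k)$ in the chaotic phase. Here $\chi$ is the mean squared slope of the activation. The positive result is non-asymptotic, has no upper bound on the width, and gives a perturbation of norm of order $\chi^{-L/2}\|x\|/\sqrt d$.
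\end{abstract}

\section{Introduction}
Consider a random network $f:\R^d\to\R$ with $L$ hidden layers of width $k$:
\begin{equation}\label{eq:net}
h_0=\frac{x}{\sqrt d},\qquad z_\ell=W_\ell h_{\ell-1}\in\R^k,\qquad h_\ell=\Big(\frac{\psi(z_\ell)}{\sqrt k},\,\beta\Big)\in\R^{k+1},\qquad f(x)=a\cdot h_L .
\end{equation}
All weights are independent. The entries of the $W_\ell$ are standard Gaussians, and those of $a$ are either all standard Gaussians or all uniform signs. The constant coordinate $\beta\ge0$ supplies the biases. The activation $\psi$ is non-constant, and both $\psi$ and $\psi'$ are Lipschitz. The input is fixed, with $\|x\|=\sqrt d$. For $L=1$ and $\beta=0$ this is the model of \cite{BCGT}.

With $Z$ a standard Gaussian, put $\chi=\E[\psi'(Z)^2]$ and $\kappa=\E[Z\psi(Z)\psi'(Z)]$. We assume throughout that
\begin{equation}\label{eq:ass}
\beta^2+\E[\psi(Z)^2]=1\qquad\text{and}\qquad \kappa^2<\min(1,\chi).
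\end{equation}
The first condition is a normalization: the pre-activations start at a fixed point of the variance map $V(q)=\beta^2+\E[\psi(\sqrt qZ)^2]$, rescaled to be $q=1$. Since $V'(1)=\kappa$, the second says that this fixed point is stable, and that radial perturbations grow more slowly than transverse ones. It holds for every $\psi(t)=A\tanh(Bt)$ that satisfies the first condition, because then $0\le\kappa<\E[\psi^2]\le1$ and $\kappa=\chi+\E[\psi\psi'']<\chi$. The cases $\chi<1$, $\chi=1$ and $\chi>1$ are called the \emph{ordered phase}, the \emph{edge of chaos} and the \emph{chaotic phase}. All three occur for $\tanh$.

An adversarial perturbation is a vector $\delta$, much shorter than $x$, for which $f(x+\delta)$ and $f(x)$ have different signs (we set $\sign(0)=1$). We ask for which depths one can take $\delta=\eta\nabla f(x)$. The answer is governed by one number,
\begin{equation}\label{eq:D}
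\cD=\sum_{\ell=1}^L\chi^{\ell-L}\Big(\frac1d+\frac{\ell}{k}\Big)\asymp
\begin{cases}
\chi^{-L}/\min(d,k)&\text{if }\chi<1,\\
L/d+L^2/k&\text{if }\chi=1,\\
1/d+L/k&\text{if }\chi>1.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:pos}
There are constants $C_1,\dots,C_4$, depending only on $\psi$, with the following property. Let $\gamma\in(0,1/2)$, and let $d,k,L$ satisfy $k\ge C_1\log^3(1/\gamma)$ and $C_2\,\cD\log(1/\gamma)\le1$. Put $\eta=-\sign(f(x))\,C_3\,\chi^{-L}\sqrt{\log(1/\gamma)}$. With probability at least $1-\gamma$,
\[
\sign f(x+\eta\nabla f(x))\ne\sign f(x)\qquad\text{and}\qquad\|\eta\nabla f(x)\|\le C_4\,\chi^{-L/2}\sqrt{\log(1/\gamma)} .
\]
When $L=1$ the condition on $\kappa$ in \eqref{eq:ass} is not needed.
\end{theorem}

For $L=1$ one can always rescale $\psi$ to meet the normalization. We thus recover Theorem 1 of \cite{BCGT}, with its requirement $d\gtrsim\log(k/\gamma)\log(1/\gamma)$ weakened to $d\gtrsim\log(1/\gamma)$. In the chaotic phase the depth may be a constant fraction of the width, however large this is compared with $d$, and the perturbation is exponentially small in the depth. Our second theorem shows that the condition on $\cD$ cannot be relaxed by any diverging factor.

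\begin{theorem}\label{thm:neg}
Let $a$ be Gaussian. Let $d,k\to\infty$ with $\log L\le k^{1/4}$ and $\liminf\cD>0$. Let $\delta$ be any measurable function of $(f(x),\nabla f(x))$ such that $\|\delta\|/\sqrt{\min(d,k)}\to0$ in probability. Then
\[
\limsup\P\big(\sign f(x+\delta)\ne\sign f(x)\big)<1 .
\]
If $\chi<1$, this probability tends to $0$.
\end{theorem}

Since $\chi^{-L}=O(\cD\min(d,k))$, the step of Theorem \ref{thm:pos} has the size allowed in Theorem \ref{thm:neg} when $\cD\to0$ and $\gamma\to0$ slowly. So in this setting \emph{some step of norm $o(\sqrt{\min(d,k)})$ succeeds with probability tending to one if and only if $\cD\to0$}. In the overcomplete case $k\ge d$ the size restriction is just $\|\delta\|=o(\|x\|)$.

\subsection{Related works}
Adversarial examples were discovered in \cite{Sz}, and one-step attacks were proposed in \cite{GSS}. For random networks, Daniely and Schacham \cite{DS} analyzed gradient flow on ReLU networks with shrinking layers. Bubeck et al.\ \cite{BCGT} proved that one step suffices for two layers of subexponential width, and gave experimental evidence for more layers. Bartlett, Bubeck and Cherapanamjeri \cite{BBC} treated multi-layer ReLU networks. Their theorem needs $\min(d,k)\ge(CL\log\max(d,k))^{CL}$, so the depth is sublogarithmic. They also showed that ReLU networks of large polynomial depth can be nearly constant, and asked how the sensitivity varies with the depth.

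The closest result to ours is due to Montanari and Wu \cite{MW}. It has no upper bound on the width, and it allows rougher activations than we do. Their multi-layer theorem is asymptotic at fixed depth, and their non-asymptotic two-layers bound requires $d\gtrsim1/\gamma$ (arXiv version). Daniely and Mehalel \cite{DM} recently treated smooth convolutional networks, also at constant depth. We take from \cite{MW} the idea of studying the attack by Gaussian conditioning, a technique that goes back to \cite{Bol}.

The three phases come from the mean-field theory of signal propagation \cite{Poole,Sch}. We also use the Hermite description of the correlation map \cite{DFS}, and the idea that correlations approach one at rate $1/\ell$ at the edge of chaos \cite{HDR}. The ratio $L/k$ is known to govern the fluctuations of gradients \cite{HN,Han}, and the spread of the Jacobian spectrum is known to grow linearly with the depth \cite{PSG}. Those works concern inputs chosen independently of the weights, whereas $x+\delta$ depends on all of them.

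Our theorems do not cover the ReLU. Theorem \ref{thm:neg} concerns attacks that evaluate $f$ and $\nabla f$ once, and does not rule out line searches or multi-step attacks.

\subsection{The landscape of random deep neural networks}\label{sec:land}
We first normalize backpropagation. Let $g_L=a$, and for $\ell=L,\dots,1$ define $\lambda_\ell\ge0$, a unit vector $u_\ell\in\R^k$, and $g_{\ell-1}$ by
\[
\big(\psi'(z_{\ell,i})\,g_{\ell,i}\big)_{i\le k}=\lambda_\ell\sqrt k\,u_\ell,\qquad g_{\ell-1}=W_\ell^\top u_\ell .
\]
Put $\Gamma_\ell=\lambda_1\cdots\lambda_\ell$, $\tau_\ell=\|h_{\ell-1}\|$ and $\hat h_\ell=h_\ell/\|h_\ell\|$. Given a perturbation $\delta$, write
\[
\Delta_\ell=h_\ell(x+\delta)-h_\ell(x)=\mu_\ell\hat h_\ell+\sigma_\ell v_\ell,\qquad b_\ell=\frac{g_\ell\cdot\Delta_\ell}{\sqrt k},
\]
where $\sigma_\ell\ge0$ and $v_\ell$ is a unit vector orthogonal to $\hat h_\ell$. Unit vectors left undetermined by these formulas are chosen by a fixed rule. We call $\theta_\ell=(\mu_\ell,\sigma_\ell,b_\ell)$ the \emph{state}, and set $\omega_\ell=|\theta_\ell|$ and $\rho_\ell=\mu_\ell^2+\sigma_\ell^2$. By the chain rule and the definitions,
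\begin{equation}\label{eq:id}
\nabla f(x)=\Gamma_L\,g_0/\sqrt d,\qquad f(x+\delta)-f(x)=\sqrt k\,b_L .
\end{equation}

Here is a heuristic for \eqref{eq:D}. In the linear approximation $b_\ell=\lambda_\ell b_{\ell-1}$ and $\lambda_\ell^2\approx\chi$. Moving the output by a constant therefore requires $b_\ell^2\approx\chi^{\ell-L}/k$, and for a gradient step this means $\rho_0\approx\chi^{-L}/d$. A perturbation independent of the weights would satisfy $\rho_\ell\approx\chi\rho_{\ell-1}$. Ours is correlated with each $W_\ell$, and gains an extra term of order $b_\ell^2$ at every layer. Thus $\rho_\ell\asymp\chi^{\ell-L}(1/d+\ell/k)$. A smooth activation changes $b_\ell$ by a relative amount of order $\rho_\ell$, and the sum of these errors is $\cD$.

\subsection{Proof strategy}
We follow the three-dimensional state through the layers. The next lemma shows that each layer is driven by $k$ independent triples of scalars. From now on $\delta$ is a function of $(f(x),\nabla f(x))$.

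\begin{lemma}\label{lem:cond}
On an enlarged probability space there are independent standard Gaussian vectors $\zeta_\ell,\xi_\ell,\tilde g_{\ell-1}$ $(1\le\ell\le L)$, independent of $\tilde g_L:=a$, such that
\[
W_\ell\hat h_{\ell-1}=\zeta_\ell,\qquad g_{\ell-1}\in\tilde g_{\ell-1}+\R\hat h_{\ell-1},\qquad W_\ell v_{\ell-1}\in\xi_\ell+\R u_\ell .
\]
\end{lemma}
\begin{proof}
Reveal $W_\ell\hat h_{\ell-1}$ for $\ell=1,\dots,L$, and then $a$. Next reveal $(I-\hat h_{\ell-1}\hat h_{\ell-1}^\top)W_\ell^\top u_\ell$ for $\ell=L,\dots,1$. This determines $g_{\ell-1}$, because $g_{\ell-1}\cdot\hat h_{\ell-1}=u_\ell\cdot\zeta_\ell$, and at the end it determines $\delta$. Finally reveal $(I-u_\ell u_\ell^\top)W_\ell v_{\ell-1}$ for $\ell=1,\dots,L$. This determines $\Delta_\ell$, because $u_\ell\cdot W_\ell v_{\ell-1}=g_{\ell-1}\cdot v_{\ell-1}$.

Each query projects a Gaussian matrix onto a subspace that is determined by the earlier answers and is orthogonal to the earlier queries. So, given the past, each answer is a standard Gaussian on its range. In the last two sweeps, fill in the one missing direction with an independent standard Gaussian.
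\end{proof}

Two difficulties remain. The state entering a layer depends on the randomness of that layer, so our estimates must be uniform in the state. Also, each layer makes relative errors of order $k^{-1/2}$, and adding their absolute values would limit us to $L\ll\sqrt k$. We therefore isolate the first-order errors in two multipliers that do not depend on the state, and control their products by martingales. Section \ref{sec:pos} then proves Theorem \ref{thm:pos} by induction on the layers. For Theorem \ref{thm:neg}, in Section \ref{sec:neg}, the main point is that $\sigma_\ell^2/b_\ell^2$ grows by a constant at each layer, up to noise, whatever small step is taken.

\subsection{Scaling of value and gradient}
The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\psi$, and $k$ is larger than such a constant. We write $\|\cdot\|_p$ for the $L^p$ norm, and use Markov's inequality in the form $\P(|U|>e\|U\|_p)\le e^{-p}$. We need two known inequalities, valid for $p\ge2$. If $U_1,\dots,U_k$ are independent and centered, with $\|U_i\|_q\le q^2$ for all $q\ge2$, then (\cite{HMO}, \cite[Theorem 3.1]{KC})
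\begin{equation}\label{eq:weib}
\Big\|\sum_iU_i\Big\|_p\le C(\sqrt{pk}+p^2).
\end{equation}
If $N_1,\dots,N_n$ are martingale differences, then by \cite{Rio} and Doob's inequality
\begin{equation}\label{eq:rio}
\Big\|\max_{j\le n}\Big|\sum_{i\le j}N_i\Big|\Big\|_p^2\le Cp\sum_i\|N_i\|_p^2 .
\end{equation}

Fix a layer $\ell$. For a function $F(Z,X,G)$ let $\av F=\av F_\ell=\frac1k\sum_{i\le k}F(z_{\ell,i},\xi_{\ell,i},\tilde g_{\ell,i})$. We identify $F$ with the vector of these $k$ values, and use the same brackets for the average of any vector in $\R^k$. Let $\E_\tau F$ be the mean of $F$ for independent $Z\sim\mathcal N(0,\tau^2)$, $X\sim\mathcal N(0,1)$, and $G$ distributed as an entry of $\tilde g_\ell$. Let $\E F=\E_1F$. Without an argument, $\psi$ and $\psi'$ mean $\psi(Z)$ and $\psi'(Z)$. For $\theta=(\mu,\sigma,b)\in\R^3$ define
\[
Y_\theta=\mu Z+\sigma X+b\,\psi'G/\sqrt\chi,\qquad S_\theta=\psi(Z+Y_\theta)-\psi,\qquad R_\theta=S_\theta-\psi'Y_\theta .
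\]
With $M=1+|Z|+|X|+|G|$ we have $|S_\theta|\le C|\theta|M$ and $|R_\theta|\le C|\theta|^2M^2$.

Let $r_1,\dots,r_L\in(0,4]$ be deterministic radii, to be chosen later. No constant in our lemmas depends on them. Let $\mathcal A_\ell$ consist of the functions
\[
M^4,\qquad ww',\qquad \frac{wR_\theta}{r_\ell^{1/2}|\theta|^{3/2}},\qquad\frac{R_\theta^2}{|\theta|^2}\qquad(0<|\theta|\le r_\ell),
\]
where $w,w'$ range over the products of one of $1,\psi',\psi'^2$ with one of $Z,X,G,\psi$. All these functions are bounded by $CM^4$. Fix $\vartheta\in(0,1)$ with $|\kappa|<\vartheta\min(1,\sqrt\chi)$, and define the noise levels
\[
\Lambda_\ell=\frac{1+|\tilde g_{\ell,k+1}|}{\sqrt k}+\mathbf 1\{\tfrac12\le\tau_\ell\le2\}\sup_{F\in\mathcal A_\ell}|\av F_\ell-\E_{\tau_\ell}F|,\qquad\eps_\ell=\sum_{j=1}^L\vartheta^{|\ell-j|}\Lambda_j .
\]
Let $\cF_\ell$ be generated by $(\zeta_j,\xi_j,\tilde g_j)_{1\le j\le\ell}$. Note that $z_\ell=\tau_\ell\zeta_\ell$ and that $\tau_\ell$ is $\cF_{\ell-1}$-measurable.

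\begin{lemma}\label{lem:noise}
For $4\le p\le k^{1/3}$ one has $\E[\Lambda_\ell^p\mid\cF_{\ell-1}]^{1/p}\le C\sqrt{p/k}$, and hence $\|\eps_\ell\|_p\le C\sqrt{p/k}$. The event $\cE=\{\max_\ell\eps_\ell\le k^{-1/4}\}$ has probability at least $1-L\exp(-k^{1/3})$.
\end{lemma}
\begin{proof}
Condition on $\cF_{\ell-1}$, with $\tau_\ell\in[1/2,2]$. By \eqref{eq:weib}, the deviation of any single function bounded by $CM^4$ has $L^p$ norm at most $C\sqrt{p/k}$.

On the ball $|\theta|\le s\le4$, the functions $wR_\theta$ and $R_\theta^2$ vanish at $\theta=0$, and their gradients in $\theta$ are at most $CsM^4$ and $Cs^3M^4$. Chain along $2^{-j}s$-nets of the ball, which have at most $C8^j$ points. The $L^p$ norm of a maximum of $N$ variables is at most $N^{1/p}$ times their largest $L^p$ norm, and $\sum_j8^{j/4}2^{-j}<\infty$. So the two suprema of deviations over the ball have norms at most $Cs^2\sqrt{p/k}$ and $Cs^4\sqrt{p/k}$. Apply this to the shells $s/2<|\theta|\le s$ with $s=2^{-i}r_\ell$. After the normalization in $\mathcal A_\ell$, shell $i$ contributes at most $C2^{-i/2}\sqrt{p/k}$, which is summable. The last claim is Markov's inequality with $p=k^{1/3}$.
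\end{proof}

\begin{lemma}\label{lem:pass}
On $\cE$, for every $1\le\ell\le L$:
\begin{enumerate}
\item[(i)] $|\tau_\ell-1|+|\tau_{\ell+1}-1|\le C\eps_\ell$, and $\av F_\ell=\E F+O(\eps_\ell)$ for all $F\in\mathcal A_\ell$;
\item[(ii)] $g_\ell\cdot\hat h_\ell$, $g_{\ell-1}\cdot\hat h_{\ell-1}$ and $\|g_\ell-\tilde g_\ell\|$ are $O(\sqrt k\,\eps_\ell)$, and $\lambda_\ell^2=\av{\psi'^2G^2}_\ell+O(\eps_\ell^2)$.
\end{enumerate}
In particular $|f(x)|\le C\sqrt k\,\eps_L$.
\end{lemma}
\begin{proof}
Differentiating the Gaussian density shows that, if $|F|\le CM^4$, the first two derivatives of $\tau\mapsto\E_\tau F$ are $O(1)$ on $[1/2,2]$. Let $q_\ell=\tau_\ell^2$. We have $q_1=1$ and $q_{\ell+1}=\beta^2+\av{\psi^2}_\ell$. As $V(1)=1$ and $V'(1)=\kappa$, we get $|q_{\ell+1}-1|\le\vartheta|q_\ell-1|+\Lambda_\ell$ while $q_\ell$ is close to $1$. By induction $|q_{\ell+1}-1|\le\eps_\ell$. Since $\eps_{\ell-1}\le\eps_\ell/\vartheta$, this gives (i).

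For (ii), write $\pi_\ell=g_\ell\cdot\hat h_\ell/\sqrt k$ and $g_\ell=\tilde g_\ell+\sqrt k\,\pi_\ell'\hat h_\ell$. Functions linear in $G$ have mean zero under every $\E_\tau$, so $\pi'_\ell=\pi_\ell+O(\Lambda_\ell)$. Also $\pi_L'=0$. The first $k$ coordinates of $g_\ell$ are $G+\pi'_\ell\psi/\tau_{\ell+1}$. Hence, while $|\pi_\ell|\le k^{-1/5}$,
\begin{align*}
\lambda_\ell^2&=\av{\psi'^2G^2}+O(\Lambda_\ell|\pi_\ell'|+\pi_\ell'^2),\\
\pi_{\ell-1}&=\frac{u_\ell\cdot\zeta_\ell}{\sqrt k}=\frac{\av{Z\psi'(G+\pi_\ell'\psi/\tau_{\ell+1})}}{\lambda_\ell\tau_\ell}=\Big(\frac\kappa{\sqrt\chi}+O(k^{-1/4})\Big)\pi_\ell'+O(\Lambda_\ell).
\end{align*}
So $|\pi_{\ell-1}|\le\vartheta|\pi_\ell|+C\Lambda_\ell$, and backward induction gives $|\pi_{\ell-1}|+|\pi_\ell|\le C\eps_\ell$.
\end{proof}

The two multipliers mentioned above are $\lambda_\ell$ and $\nu_\ell=\av{\psi'^2X^2}_\ell^{1/2}$. On $\cE$ both equal $\sqrt\chi+O(\eps_\ell)$.

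\begin{lemma}\label{lem:prod}
Fix an interval $H$ of $n$ layers and $4\le p\le k^{1/3}$. On $\cE$, outside an event of probability $4e^{-p}$, we have $\sum_{\ell\in H}\eps_\ell^2\le Cnp/k$ and, for every subinterval $H'\subset H$,
\[
\Big|\sum_{\ell\in H'}\log\frac{\lambda_\ell^2}{\chi}\Big|+\Big|\sum_{\ell\in H'}\log\frac{\nu_\ell^2}{\chi}\Big|\le C\Big(\sqrt{\frac{np}k}+\frac{np}k+k^{-1/4}\Big).
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma \ref{lem:noise} and the triangle inequality in $L^{p/2}$. By Lemma \ref{lem:pass} and Taylor expansion, there is a real constant $\chi_1$ such that on $\cE$
\begin{align*}
\chi\log(\lambda_\ell^2/\chi)&=N_\ell+\chi_1(q_\ell-1)+O(\eps_\ell^2),\\
(1-\kappa)(q_\ell-1)&=q_\ell-q_{\ell+1}+N_\ell'+O(\eps_\ell^2).
\end{align*}
Here $N_\ell$ and $N_\ell'$ are $\mathbf 1\{\frac12\le\tau_\ell\le2\}(\av F_\ell-\E_{\tau_\ell}F)$ for $F=\psi'^2G^2$ and $F=\psi^2$. They are martingale differences bounded by $\Lambda_\ell$. Substitute the second line into the first and sum over $H'$. The terms $q_\ell-q_{\ell+1}$ telescope to $O(k^{-1/4})$, and \eqref{eq:rio} bounds the martingales. For $\nu_\ell$ use $F=\psi'^2X^2$.
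\end{proof}

\section{Proof of Theorem \ref{thm:pos}}\label{sec:pos}
When we discuss a single layer $\ell$, the quantities $\theta,\mu,\sigma,b,\rho,\omega$ have index $\ell-1$, and a superscript $+$ gives them index $\ell$. The quantities $\eps,r,\lambda,\nu$ have index $\ell$.

\begin{lemma}\label{lem:layer}
On $\cE$, suppose that $\omega\le r$. Put $\Xi=\eps r^{1/2}\omega^{3/2}$ and $J=\E[\psi'(Z)\psi'(Z+Y_\theta)]/\chi$. Then $J=1+O(|\mu|+|b|+\sigma^2)$, and
\begin{align}
b^+&=\lambda Jb+O(\Xi),\label{eq:b}\\
\mu^+&=\E[\psi S_\theta]+O(\eps\omega)=\kappa\mu+O(\omega^2+\eps\omega),\label{eq:mu}\\
\rho^+&=\E[S_\theta^2]+O(\eps\omega^2),\label{eq:rho}\\
\rho^+&=\nu^2\sigma^2+O(\mu^2+b^2+\omega^4+\eps^2\omega^2+\omega\Xi).\label{eq:fine}
\end{align}
Moreover, writing $\Delta_\ell=(S/\sqrt k,0)$,
\begin{equation}\label{eq:test}
\av{\psi'XS}=\nu^2J\sigma+O(\eps|\mu|+\eps|b|+\eps^2\omega+\Xi).
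\end{equation}
If $\ell=L$ and $a$ consists of signs, \eqref{eq:b} has an additional error $O(b^2)$.
\end{lemma}
\begin{proof}
Note that $\eps\omega^2\le\Xi\le\eps r\omega$. The function $J$ is Lipschitz in $\theta$. At $\mu=b=0$,
\[
2\chi(J-1)=\E[\psi'(Z+\sigma X)^2-\psi'(Z)^2]-\E[(\psi'(Z+\sigma X)-\psi'(Z))^2]=O(\sigma^2),
\]
since $Z+\sigma X$ has variance $1+\sigma^2$. This proves the bound on $J$.

By Lemma \ref{lem:cond}, $y:=W_\ell\Delta_{\ell-1}=\mu\zeta_\ell+\sigma\xi_\ell+b'\sqrt k\,u_\ell$ for some $b'$, and $u_\ell\cdot y=\sqrt k\,b$ exactly. By Lemma \ref{lem:pass}, $\sqrt k\,u_\ell=\psi'(G+\pi_\ell'\psi/\tau_{\ell+1})/\lambda$ with $\pi'_\ell=O(\eps)$, and both $u_\ell\cdot\zeta_\ell$ and $u_\ell\cdot\xi_\ell$ are $O(\sqrt k\,\eps)$. So $b'=b+O(\eps\omega)$. Therefore $y=Y_\theta+Y'$, where $Y'$ is a linear combination of $Z$, $\psi'G$ and $\psi'\psi$ with coefficients $O(\eps\omega)$. Since $S=\psi(Z+y)-\psi(Z)$ and $\psi,\psi'$ are Lipschitz, we have coordinatewise
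\begin{equation}\label{eq:S}
S=S_\theta+O(\eps\omega M),\qquad S=\psi'y+R_\theta+O(\eps\omega^2M^2).
\end{equation}
Now $\mu^+=\av{\psi S}/\tau_{\ell+1}$ and $\rho^+=\av{S^2}$. The first formula in \eqref{eq:S}, Lemma \ref{lem:pass}(i), and $\E[\psi\psi'Y_\theta]=\kappa\mu$ give \eqref{eq:mu} and \eqref{eq:rho}.

Gaussian integration by parts gives
\[
\E[GR_\theta]=\sqrt\chi\,b(J-1),\qquad\E[\psi'XR_\theta]=\chi\sigma(J-1).
\]
If $G$ is a sign, the first identity holds up to $O(b^2)$. Indeed, its left side vanishes at $b=0$ and has $b$-derivative $\sqrt\chi(J-1)$, and $J$ is Lipschitz.

The term $\psi'y$ in \eqref{eq:S} contributes exactly $\lambda\,u_\ell\cdot y/\sqrt k=\lambda b$ to $b^+$. The other terms contribute $\av{GR_\theta}+O(\eps\omega^2)=\E[GR_\theta]+O(\Xi)$. As $(\lambda-\sqrt\chi)b(J-1)=O(\eps\omega^2)$, we get \eqref{eq:b}. Likewise $\av{\psi'^2Xy}=\nu^2\sigma+O(\eps(|\mu|+|b|+\eps\omega))$, because functions linear in $X$ have mean zero. Together with the second identity this gives \eqref{eq:test}. Finally,
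\[
\rho^+=2\sigma\av{\psi'XS}-\nu^2\sigma^2+\av{(S-\sigma\psi'X)^2}.
\]
The last term is $O(\mu^2+b^2+\eps^2\omega^2+\omega^4)$ by \eqref{eq:S}, and $\sigma^2(J-1)=O(\mu^2+b^2+\omega^4)$. So \eqref{eq:fine} follows from \eqref{eq:test}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pos}]
Let $p=\log(100/\gamma)$, $t=C_3\sqrt{\log(1/\gamma)}$ and $\varsigma=t^2\cD$. We choose $C_3$ first, large enough that $t^2\ge p$. We then choose a constant $K\ge2$, and finally $C_1$ and $C_2$, which make $\varsigma$ as small as we like. The constants $C$ below do not depend on these choices. For $0\le\ell\le L$ define
\[
\bar b_\ell=\frac{t\,\chi^{(\ell-L)/2}}{\sqrt k},\qquad s_\ell^2=t^2\chi^{\ell-L}\Big(\frac1d+\frac{\ell+1}k\Big).
\]
Checking the three cases of \eqref{eq:D} gives
\begin{equation}\label{eq:sums}
\sum_{\ell<L}s_\ell^2\le C\varsigma,\qquad\sum_{\ell<L}\bar b_\ell\le C\sqrt\varsigma,\qquad\sqrt{\frac pk}\sum_{\ell<L}\frac{s_\ell^2}{\bar b_\ell}\le C\varsigma,\qquad\frac pd+\frac{Lp}k\le\varsigma .
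\end{equation}
We use the radii $r_\ell=Ks_{\ell-1}$, which are at most $4$ for small $\varsigma$.

\emph{The good event.} By Lemmas \ref{lem:noise}--\ref{lem:prod} and \eqref{eq:sums}, with probability at least $1-10e^{-p}\ge1-\gamma$ the event $\cE$ holds together with the following:
\begin{itemize}
\item $\eps_1+\eps_L\le C\sqrt{p/k}$, so that $|f(x)|\le t/4$ if $C_3$ is large;
\item $\sum_\ell\eps_\ell^2\le C\varsigma$ and $\sum_{\ell<L}\eps_{\ell+1}s_\ell^2/\bar b_\ell\le C\varsigma$;
\item all the numbers $\chi^{-\ell/2}\Gamma_\ell$, $\chi^{-\ell/2}\nu_1\cdots\nu_\ell$ and $\|g_0\|/\sqrt d$ lie in $[0.99,1.01]$.
\end{itemize}
For the last number, note that $\|g_0\|^2$ is a chi-square variable with $d-1$ degrees of freedom plus $(g_0\cdot\hat h_0)^2=O(p)$. The rest of the argument is deterministic.

\emph{The induction.} By \eqref{eq:id}, $\Delta_0=\eta\Gamma_Lg_0/d$. So $\omega_0\le2s_0$, and $b_0$ has the sign of $\eta$ with $|b_0|/\bar b_0\in[0.97,1.04]$. We show that for all $\ell\le L$
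\begin{equation}\label{eq:ind}
\omega_\ell\le Ks_\ell\qquad\text{and}\qquad|b_\ell/\Gamma_\ell-b_0|\le\bar b_0/10 .
\end{equation}
The second inequality implies $|b_\ell|\le2\bar b_\ell$. Assume \eqref{eq:ind} for the indices below $\ell$, so that Lemma \ref{lem:layer} applies to the layers $j\le\ell$. By \eqref{eq:mu},
\[
|\mu_j|\le|\kappa||\mu_{j-1}|+CK^2s_{j-1}(s_{j-1}+\eps_j).
\]
Since $s_j\ge\sqrt\chi s_{j-1}$, also $|\mu_j|/s_j\le\vartheta|\mu_{j-1}|/s_{j-1}+CK^2(s_{j-1}+\eps_j)$. Both recursions contract, so
\begin{equation}\label{eq:musum}
\sum_{j<\ell}|\mu_j|\le C(\sqrt\varsigma+K^2\varsigma),\qquad\sum_{j<\ell}\frac{\mu_j^2}{s_j^2}\le C(1+K^4\varsigma).
\end{equation}
Divide \eqref{eq:b} at layer $j+1$ by $\Gamma_{j+1}$ and sum. Using the bound on $J$ and $\Xi\le\eps r^2$, we obtain
\[
\Big|\frac{b_\ell}{\Gamma_\ell}-b_0\Big|\le C\bar b_0\sum_{j<\ell}\Big(|\mu_j|+\bar b_j+K^2s_j^2+K^2\frac{\eps_{j+1}s_j^2}{\bar b_j}\Big)\le C\bar b_0(\sqrt\varsigma+K^2\varsigma).
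\]
This is at most $\bar b_0/10$ for small $\varsigma$. Next iterate \eqref{eq:fine}, using $\sigma^2\le\rho$:
\[
\rho_\ell\le C\chi^\ell\rho_0+C\sum_{j<\ell}\chi^{\ell-j}\big(\mu_j^2+\bar b_j^2+K^4s_j^2(s_j^2+\eps_{j+1}^2)\big).
\]
We have $\chi^{\ell-j}s_j^2\le s_\ell^2$ and $\sum_{j\le\ell}\chi^{\ell-j}\bar b_j^2=(\ell+1)\bar b_\ell^2\le s_\ell^2$. With \eqref{eq:musum} this gives $\omega_\ell^2=\rho_\ell+b_\ell^2\le C(1+K^4\varsigma)s_\ell^2$. Taking $K^2\ge2C$ and $\varsigma\le K^{-4}$ closes the induction.

\emph{Conclusion.} By \eqref{eq:id} and \eqref{eq:ind}, $f(x+\delta)-f(x)$ has the sign of $\eta$ and modulus at least $t/2>|f(x)|$. So the sign changes. Also $\|\delta\|=|\eta|\Gamma_L\|g_0\|/\sqrt d\le2t\chi^{-L/2}$.

If $L=1$, then $q_1=1$, $\pi_1'=0$ and $\eps_1=\Lambda_1$, and \eqref{eq:musum} only involves $|\mu_0|\le2s_0$. No recursion has to be summed, and the condition on $\kappa$ is not used.
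\end{proof}

\section{Proof of Theorem \ref{thm:neg}}\label{sec:neg}
We write $O_P(1)$ for a tight sequence and $o_P(1)$ for one that tends to zero in probability. We may assume $\delta\ne0$, since replacing a zero step by a tiny one can only help the attack. With probability tending to one, $\cE$ holds, $\|g_0\|\le2\sqrt d$, and hence
\begin{equation}\label{eq:start}
|b_0|\le2\|\delta\|/\sqrt k\le2\sqrt{d/k}\;\omega_0,\qquad\omega_0=o(1),
\end{equation}
with a deterministic $o(1)$. We work on this event. Since $f(x)=\tau_{L+1}\,a\cdot\hat h_L$, the law of $f(x)$ tends to $\mathcal N(0,1)$. Lemma \ref{lem:layer} gives $\omega^+\le C\omega$ whenever $\omega\le r$.

We use two more functions of the state:
\[
\alpha=|b|/\sigma,\qquad m=2\mu+\rho .
\]
The first measures how well the perturbation is aligned with the backpropagated vector. The second approximates the change in the squared norm of the hidden layer. Let $\omega_*>0$ be a small constant, and call layer $\ell$ \emph{local} if $\omega_{j-1}\le\min(\omega_*,r_j)$ for all $j\le\ell$.

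\begin{lemma}\label{lem:align}
At a local layer $\sigma^+\ge c\omega$, and so $\omega^+\le C\sigma^+$. If $\chi>1$, also $\sigma^+\ge\chi^{1/4}\sigma$. At a local layer $\ell\ge2$,
\begin{equation}\label{eq:align}
\alpha^+\le\frac\lambda\nu\,e^{C\phi}\frac{\alpha}{\sqrt{1+c\alpha^2}}+C\eps\sqrt{r\omega},\qquad\text{where }\phi=\eps\frac{|\mu|}\sigma+\eps^2+\eps\sqrt{r\omega}=O(\eps).
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:mu} and \eqref{eq:rho},
\begin{equation}\label{eq:lin}
(\sigma^+)^2=\chi\sigma^2+\big(\E[Z^2\psi'^2]-\kappa^2\big)\mu^2+\chi^{-1}\E[\psi'^4]\,b^2+O((\omega+\eps)\omega^2).
\end{equation}
The coefficient of $\mu^2$ is at least $\E[(Z\psi'-\kappa\psi)^2]$. If this vanished, $\psi$ would be a multiple of $|t|^\kappa$ on each half-line. That is impossible for a non-constant Lipschitz function, as $|\kappa|<1$. So the three coefficients are positive, and the first claims follow.

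Now let $\ell\ge2$. Then $\omega\le C\sigma$, $\alpha\le C$, and $J\in[1/2,2]$. Consider the unit vector $v'=(\psi'X,0)/(\nu\sqrt k)$. By Lemma \ref{lem:pass}, the pairwise inner products of $v'$, $\hat h_\ell$ and $g_\ell/\sqrt k$ are $O(\eps)$, and $\|g_\ell\|\le2\sqrt k$. Write $\Delta_\ell-\mu^+\hat h_\ell=\sigma'v'+v''$ with $v''\perp v'$. By \eqref{eq:test} and \eqref{eq:mu}, and then by \eqref{eq:b},
\[
\sigma'=\nu J\sigma\big(1+O(\eps\alpha+\phi)\big),\qquad\frac{g_\ell\cdot v''}{\sqrt k}=b^++O(\eps\omega)=\lambda Jb+O(\eps\sigma).
\]
The second formula gives $\|v''\|^2\ge cb^2-C\eps^2\sigma^2$. Hence
\[
(\sigma^+)^2=\sigma'^2+\|v''\|^2\ge\nu^2J^2\sigma^2(1+c\alpha^2-C\eps\alpha-C\phi).
\]
We absorb $C\eps\alpha$ into $c\alpha^2/2+O(\eps^2)$. With new constants, the last factor is then at least $e^{-2C\phi}(1+c\alpha^2)$. Divide \eqref{eq:b} by $\sigma^+$. The factor $J$ cancels, and $\Xi/\sigma^+\le C\eps\sqrt{r\omega}$.
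\end{proof}

Let $\hat\psi_n$ be the coefficients of $\psi$ in the orthonormal Hermite basis, and let $Q(s)=\beta^2+\sum_{n\ge0}\hat\psi_n^2s^n$. Then $Q(1)=1$ and $Q'(1)=\chi$. If $Z,\bar Z$ are jointly Gaussian and standard, with $\E[(\bar Z-Z)^2]=\rho\in[0,4]$, then
\[
\E[(\psi(\bar Z)-\psi(Z))^2]=\Psi(\rho):=2-2Q(1-\rho/2).
\]

\begin{lemma}\label{lem:mf}
If $\omega\le r$, $\rho\le4$, and $|m|$ is below a small constant, then
\[
|m^+|\le\vartheta|m|+C(b^2+\eps\omega),\qquad\rho^+=\Psi(\rho)+O(m^2+|m|\rho+b^2+\eps\omega^2).
\]
\end{lemma}
\begin{proof}
Setting $b=0$ changes $\E[\psi S_\theta]$ and $\E[S_\theta^2]$ by $O(b^2)$, since the first-order term is linear in $G$. The variable $Z'=(1+\mu)Z+\sigma X$ has variance $1+m$. So \eqref{eq:mu} and \eqref{eq:rho} give $m^+=V(1+m)-1+O(b^2+\eps\omega)$, which proves the first claim.

Write $Z'=\sqrt{1+m}\,\bar Z$ and $\bar\rho=\E[(\bar Z-Z)^2]$. Then $\rho=(\sqrt{1+m}-1)^2+\sqrt{1+m}\,\bar\rho$, so $\bar\rho=\rho+O(m^2+|m|\rho)$. The function $F(t)=\psi(\sqrt{1+m}\,t)-\psi(t)$ satisfies $|F(t)|+|F'(t)|\le C|m|(1+|t|)$. Since $Z$ and $\bar Z$ are exchangeable,
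\[
\E[(\psi(Z')-\psi(Z))^2]=\Psi(\bar\rho)+\E[(\psi(\bar Z)-\psi(Z))(F(\bar Z)-F(Z))]+\E[F(\bar Z)^2].
\]
The last two terms are $O(|m|\bar\rho+m^2)$, and $\Psi$ is Lipschitz.
\end{proof}

If $\chi\ge1$, then $\psi$ is not affine: an affine $\psi$ has $\kappa=\chi$, which contradicts \eqref{eq:ass}. We will also use the following fact. If $\Phi(u)=u/(1+cu^i)^{1/i}$ with $i\in\{1,2\}$, and $0\le u_\ell\le\Phi(u_{\ell-1})+o(1)$ uniformly in $\ell\ge2$, then
\begin{equation}\label{eq:iter}
u_\ell\le(c(\ell-1))^{-1/i}+o(1)\quad\text{uniformly in }\ell\ge2 .
\end{equation}
Indeed $\Phi$ is increasing and subadditive, so $u_\ell$ is at most $\Phi^{\circ(\ell-1)}(u_1)$ plus the fixed point of the perturbed map. We now treat the three phases.

\subsection{The ordered phase}
Let $\chi<1$ and take all $r_\ell=4$. By \eqref{eq:b}, \eqref{eq:mu} and \eqref{eq:lin}, for a large constant $K$ the quantity $\sigma^2+K(\mu^2+b^2)$ is multiplied by at most $(1+\chi)/2$ at each layer, as long as it is small. So $\omega_\ell\le C\omega_0e^{-c\ell}$. If $L\ge\log^2k$, this gives $\sqrt k\,b_L=o(1)$. Otherwise we iterate \eqref{eq:b}, in which $\lambda J=\sqrt\chi(1+O(\omega+k^{-1/4}))$, and use \eqref{eq:start}:
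\[
\sqrt k\,|b_L|\le C\chi^{L/2}\|\delta\|+C\omega_0\sum_\ell\chi^{(L-\ell)/2}\sqrt k\,\eps_\ell .
\]
The first term is $o(\cD^{-1/2})=o(1)$, and the sum has bounded expectation. So $f(x+\delta)-f(x)=o_P(1)$, and the probability of a sign change tends to $0$.

\subsection{The edge of chaos}
Let $\chi=1$. Then $L\to\infty$ by \eqref{eq:D}. Since $\psi$ is not affine, $Q''\ge c$ on $[1/2,1)$, so $\Psi(\rho)\le\rho-c\rho^2$ on $[0,1]$. At a local layer $\ell\ge2$ we have $b^2\le\alpha^2\rho$ and $\omega^2\le C\rho$. Lemmas \ref{lem:align} and \ref{lem:mf} and Young's inequality give
\begin{align*}
\rho^+&\le\rho-c\rho^2+C(m^2+\alpha^4+\eps\rho),\\
(m^+)^2&\le\vartheta m^2+C(\alpha^4+\eps\rho),\\
(\alpha^+)^2&\le\alpha^2-c\alpha^4+C\eps(\alpha^2+r^2).
\end{align*}
Let $U=\rho+K_1m^2+K_2\alpha^2$, with $K_1$ large and then $K_2$ large. Adding the three inequalities gives
\begin{equation}\label{eq:U}
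U^+\le\frac U{1+cU}+C\eps(U+r^2).
\end{equation}
Choose constants $C_0$ and $K\ge1/c$ such that $\omega_\ell^2\le C_0U_\ell$ and $U_\ell\le K$ at every local layer $\ell\ge1$.

Let $n=\min(L,\lfloor c_0\sqrt k\rfloor)$ for a small constant $c_0$, and let $\ell_0=L-n$. Take $r_\ell=\omega_*$ for $\ell\le\ell_0+1$, and $r_{\ell_0+j+1}^2=\min(\omega_*^2,2C_0K/j)$ for $j\ge1$.

For deterministic weights $w_\ell\ge0$ we have $\sum w_\ell\eps_\ell=\sum w_j'\Lambda_j$, where $\sum w_j'\le C\sum w_\ell$ and $\sum w_j'^2\le C\sum w_\ell^2$. Center each $\Lambda_j$ at its conditional mean, and apply Lemma \ref{lem:noise} and Chebyshev's inequality. This shows that $\sum w_\ell\eps_\ell\le C\sum w_\ell/\sqrt k$, except with probability at most $\sum w_\ell^2/(\sum w_\ell)^2$. Hence with probability tending to one
\begin{equation}\label{eq:lln}
\sum_{j=1}^n\eps_{\ell_0+j}\le Cc_0,\qquad\sum_{j=1}^n\frac{\eps_{\ell_0+j}}{\sqrt j}\le C\sqrt{\frac nk}.
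\end{equation}

We claim that on this event every layer is local and, for a suitable constant $C'$,
\begin{equation}\label{eq:env}
U_{\ell_0+j}\le\bar U_j:=\frac Kj\exp\Big(C'\sum_{i=1}^j\eps_{\ell_0+i}\Big)\le\frac{2K}j\qquad(1\le j\le n).
\end{equation}
The last inequality is the choice of $c_0$. We prove the rest by induction, starting from the first layer, which is local. If layer $\ell$ is local, then $\omega_\ell\le C^\ell\omega_0$, and also $\omega_\ell^2\le C/\ell+o(1)$ by \eqref{eq:U} and \eqref{eq:iter}. So $\omega_\ell=o(1)$ uniformly, and in particular $\omega_\ell\le\omega_*$. If moreover $\ell=\ell_0+j$ and \eqref{eq:env} holds for $j$, then $\omega_\ell^2\le2C_0K/j$. In either case layer $\ell+1$ is local. The bound \eqref{eq:env} is immediate for $j=1$. Since $c\bar U_j\ge1/j$, \eqref{eq:U} gives
\[
U_{\ell_0+j+1}\le\bar U_j\Big(\frac j{j+1}+C(1+2C_0)\eps_{\ell_0+j+1}\Big)\le\bar U_{j+1}
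\]
with $C'=2C(1+2C_0)$. The claim follows.

We conclude that $\sqrt k\,|b_L|=\sqrt k\,\alpha_L\sigma_L\le C\sqrt k/n$. If $n<L$, this is bounded by a constant. If $n=L$, we need a second bound. By \eqref{eq:b}, \eqref{eq:start} and $\sigma_1\ge c\omega_0$, we have $\alpha_1\le C(\sqrt{d/k}+\eps_1)$. By \eqref{eq:align}, $\alpha_\ell\le(1+C\eps_\ell)\alpha_{\ell-1}+C\eps_\ell/\sqrt\ell$. So \eqref{eq:lln} gives $\sqrt k\,\alpha_L\le C(\sqrt d+\sqrt L)$, while $\sigma_L\le C/\sqrt L$. In all cases, with probability tending to one,
\[
|f(x+\delta)-f(x)|\le C\Big(1+\min\Big(\frac{\sqrt k}L,\sqrt{\frac dL}\Big)\Big)\le C(1+\cD^{-1/2}).
\]
The right side is bounded, so $|f(x)|$ exceeds it with probability bounded away from zero.

\subsection{The chaotic phase}
Let $\chi>1$. Then $\liminf L/k>0$ by \eqref{eq:D}. Take all $r_\ell=4$. Here a small perturbation can grow to a macroscopic size. Let $T$ be the first $\ell$ with $\omega_\ell>\omega_*$, and let $T=L$ if there is none. The layers up to $T$ are local. Since $\omega_\ell\le C^\ell\omega_0$, $T$ exceeds a deterministic sequence tending to infinity. By \eqref{eq:align} and \eqref{eq:iter}, $\alpha_\ell\le C/\sqrt\ell+o(1)$ for $1\le\ell\le T$. Hence $\alpha_T=o(1)$ and, by Lemma \ref{lem:mf}, $m_T=o(1)$.

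\medskip\noindent\emph{Step 1: after layer $T$ the alignment contracts.} Suppose $T<L$, so that $c\omega_*^2\le\rho_T\le1$. We have $|Q(s)|\le Q(|s|)$ and $Q'(1)>1$. So for a small constant $\rho_*\le c\omega_*^2$, the map $\Psi$ sends $I=[\rho_*,4-\rho_*]$ into its interior.

Consider the compact set of states with $\rho\in I$ and $m=b=0$. On it $\sigma^2=\rho-\rho^2/4>0$, and
\begin{align*}
\E[S_\theta^2]-\E[\psi S_\theta]^2&\ge\E\,\mathrm{Var}(S_\theta\mid Z)>\E\big[\E[XS_\theta\mid Z]^2\big]\\
&\ge\chi^{-1}\E[\psi'XS_\theta]^2=\chi J^2\sigma^2 .
\end{align*}
The first and third inequalities are Cauchy--Schwarz, the first using $\E[\psi^2]\le1$. The second is strict because $S_\theta$ is not an affine function of $X$. Both ends of this chain are continuous in $\theta$, and by \eqref{eq:mu} and \eqref{eq:rho} the left end is $(\sigma^+)^2+O(\eps)$. By compactness and \eqref{eq:b}, there is $\vartheta_1\in[\chi^{-1/8},1)$ such that, for all small $\iota>0$,
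\begin{equation}\label{eq:contr}
\alpha^+\le\vartheta_1\alpha+C\eps\qquad\text{on }\ \mathcal R=\{\rho\in I,\ |m|\le\iota,\ \alpha\le\iota\}.
\end{equation}
On $\mathcal R$ we have $\omega\le4$ and $\sigma\ge c$. Lemma \ref{lem:mf} gives $|m^+|\le\vartheta\iota+C\iota^2+o(1)$ and $\rho^+=\Psi(\rho)+O(\iota)+o(1)$. So $\mathcal R$ is invariant for a small constant $\iota$ and large $k$. It contains $\theta_T$, and thus \eqref{eq:contr} holds at all layers after $T$.

\medskip\noindent\emph{Step 2: $\sqrt k\,\alpha_L$ is tight.} Let $n=\min(L-1,k)$ and $\ell_0=L-n$, so that $k/n$ is bounded. Suppose first that $T\ge L-n/2$. By Lemma \ref{lem:align}, $\omega_\ell\le C\chi^{(\ell-T)/4}$ for $1\le\ell\le T$, and $\sigma_\ell$ is increasing there. By \eqref{eq:mu}, for $2\le\ell\le T$,
\[
|\mu_\ell|/\sigma_\ell\le\vartheta|\mu_{\ell-1}|/\sigma_{\ell-1}+C(\omega_{\ell-1}+\eps_\ell).
\]
Summing squares and applying Cauchy--Schwarz, we see that the errors $\phi$ of \eqref{eq:align} over the layers $\ell_0<\ell\le T$ add up to at most $C(1+\sum_{\ell>\ell_0}\eps_\ell^2)$.

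Let $\Pi_\ell$ be the product of the factors $e^{C\phi}\lambda/\nu$ over the layers $\ell_0+1,\dots,\ell$. By Lemma \ref{lem:prod} with a large fixed $p$, there is $B=O_P(1)$, $B\ge1$, such that $\Pi_\ell\in[1/B,B]$ for $\ell_0\le\ell\le T$. Then \eqref{eq:align} gives
\[
\frac{\alpha_\ell}{\Pi_\ell}\le\Phi\Big(\frac{\alpha_{\ell-1}}{\Pi_{\ell-1}}\Big)+CB\chi^{(\ell-T)/8}\eps_\ell,\qquad\Phi(u)=\frac u{\sqrt{1+cB^{-2}u^2}} .
\]
The map $\Phi$ is increasing and $1$-Lipschitz, and its $j$th iterate is at most $B/\sqrt{cj}$. Iterating up to $T$, and then using \eqref{eq:contr}, we get
\[
\alpha_L\le CB^2\Big(n^{-1/2}+\sum_{\ell\le L}\vartheta_1^{L-\ell}\eps_\ell\Big).
\]
If $T<L-n/2$, the same bound follows from \eqref{eq:contr} alone. So $\sqrt k\,\alpha_L=O_P(1)$. In both regimes $\sigma_L\le C\omega_{L-1}\le C\sigma_{L-1}$. Therefore, writing $\sigma=\sigma_{L-1}$,
\begin{equation}\label{eq:tight}
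|f(x+\delta)-f(x)|\le O_P(1)\,\sigma .
\end{equation}

\medskip\noindent\emph{Step 3: the last layer adds noise.} Suppose that the success probability tends to one along a subsequence. By \eqref{eq:tight} and the limit law of $f(x)$, there is $s>0$ such that $\P(\sigma>s)\ge3/4$ eventually. Let $\mathcal G$ be generated by all the answers in the proof of Lemma \ref{lem:cond} except the last one. Given $\mathcal G$, the vector $\xi=\xi_L$ is a standard Gaussian. With $u=u_L$,
\[
z_L(x+\delta)=\bar z+\sigma\xi-\sigma(u\cdot\xi)u,\qquad\bar z=z_L+\mu_{L-1}\zeta_L+\sigma(g_{L-1}\cdot v_{L-1})u .
\]
Here $\bar z,\sigma,u,a$ and $f(x)$ are $\mathcal G$-measurable. Let $\mathcal B\in\mathcal G$ be the event that
\[
s<\sigma\le4,\qquad\|\bar z\|+\|a\|\le C\sqrt k,\qquad\|a\|_\infty+\sqrt k\,\|u\|_\infty\le\log k,
\]
and that $|a_i|\ge1/2$ for at least $k/2$ indices $i\le k$. All these conditions except $\sigma>s$ hold with probability tending to one. So $\P(\mathcal B)\ge1/2$ eventually.

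Condition on $\mathcal G$, within $\mathcal B$. The sum $k^{-1/2}\sum_ia_iu_i\psi'(\bar z_i+\sigma\xi_i)$ has a mean $\bar J=O(1)$ and variance $O(\log^2k/k)$. Expand the output to first order in $\sigma(u\cdot\xi)u$. The remainder is $O((u\cdot\xi)^2\log k/\sqrt k)$, so
\[
f(x+\delta)=\beta a_{k+1}+\sum_{i\le k}\Big(\frac{a_i}{\sqrt k}\psi(\bar z_i+\sigma\xi_i)-\sigma\bar Ju_i\xi_i\Big)+o_P(1).
\]
The summands are independent, and each is an $O(\log k/\sqrt k)$-Lipschitz function of $\xi_i$. So their third absolute central moments add up to $o(1)$. Their total variance is $O(1)$, and we claim that it is bounded below in terms of $s$. Indeed, at least $k/4$ indices have $|a_i|\ge1/2$ and $|\bar z_i|\le2C$. For these indices the Gaussian $L^2$ distance from $\psi(\bar z_i+\sigma\,\cdot)$ to the affine functions is bounded below, by compactness and because $\psi$ is not affine.

By the Berry--Esseen theorem, the conditional law of $f(x+\delta)$ is within $o(1)$ in Kolmogorov distance of a Gaussian law whose variance is bounded above and below. The mean of that Gaussian is tight on $\mathcal B$, because $f(x+\delta)$ is tight by \eqref{eq:tight}. Hence, on a $\mathcal G$-measurable event of probability at least $1/4$, both signs of $f(x+\delta)$ have conditional probability bounded below. Since $f(x)$ is $\mathcal G$-measurable, the attack fails with probability bounded below. This contradiction completes the proof of Theorem \ref{thm:neg}. \qed

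\end{document}
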